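# Final Motions of the Simulated Bifurcation Algorithm for the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulated bifurcation algorithm searches for a minimizer of an Ising model by integrating a frictionless Hamiltonian system with an increasing pump. Its output is known to freeze once an orbit enters a capture set, but this does not say which orbits enter. In this paper we prove that, for any number of spins, any couplings and any regular unbounded pump, almost every orbit is captured. The measure of the initial points in a ball that are not yet captured is stretched-exponentially small in the pump, uniformly in its speed. For pumps growing like $t^a$ and nonzero couplings, every rescaled orbit converges if and only if $a>4/5$. For $a\le 4/5$ and generic couplings, every infinite sequence of spin configurations, up to global signs, is visited by some orbit.

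## 1 Introduction and main results

Max-cut and many other combinatorial problems amount to minimizing the Ising energy
$$E(\sigma)=-\tfrac12\sigma^TS\sigma,\qquad \sigma\in\{-1,1\}^n,$$
where $S=(s_{ij})$ is symmetric with zero diagonal. This problem is NP-hard [1]. Goto, Tatsumura and Dixon [5] proposed to attack it by the simulated bifurcation (SB) algorithm, which integrates
$$\dot x_i=y_i,\qquad \dot y_i=-\big(x_i^2+\beta-\alpha^2(t)\big)x_i+\sum_{j}s_{ij}x_j,\qquad t\ge0. \tag{1.1}$$
Here $\beta$ is a constant, and the Hamiltonian is
$$H(x,y,t)=\frac12|y|^2+\frac14\sum_i x_i^4+\frac{\beta-\alpha^2(t)}2|x|^2-\frac12x^TSx .$$
As the *pump* $\alpha^2$ grows, each coordinate moves in a double well with bottoms near $\pm\alpha$. The output is the signum vector $\operatorname{sgn}x(t)$.

Liu, Wang, Xiao and Yu [9] showed that, for large $\alpha$, the global minima of the potential give minimizers of $E$. To study convergence, they brought in the notions of transit and capture from celestial mechanics [3]. For a constant pump they found the energy that a transit between wells requires. For an increasing pump they found a forward invariant capture set. Recently Liu and Xiao [10] gave a freezing criterion for a variant with inelastic walls. These convergence results are conditional, since they apply only after an orbit has reached a suitable set.

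Unconditional results are available in special settings. For $n=1$ and a linear pump, (1.1) is the second Painlevé equation [4]. Sinitsyn [13] treats an integrable vector version with a different nonlinearity. Neishtadt [12] describes capture by averaging when the unperturbed system has one degree of freedom. For a fixed potential with vanishing friction, Cabot, Engler and Gadat [2] prove convergence of time averages. In dimension one they also prove convergence to a local minimum on an open dense set.

In this paper we determine when (1.1) converges, for arbitrary $n$ and $S$. Adding the same constant to $\alpha^2$ and $\beta$ does not change the system, so we normalize $\alpha(0)=1$. We call the pump *$K$-regular* if $\alpha\in C^3$ and
$$0<\dot\alpha\le K\alpha,\qquad |\ddot\alpha|+|\dddot\alpha|\le K\dot\alpha . \tag{1.2}$$
This allows logarithmic, polynomial and exponential growth, as well as saturation at a finite value. Slowing the pump to $\alpha(\lambda t)$, $0<\lambda\le1$, preserves $K$. When $\alpha\to\infty$, an orbit is called *captured* if $x(t)/\alpha(t)$ tends to a point of $\{-1,1\}^n$.

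**Theorem 1.1.** *Fix $n,S,\beta,K$ and a ball $B_r\subset\mathbf R^{2n}$ of initial points. There exist $\alpha_0,\eta>0$ such that the following hold for every $K$-regular pump and every $t_*$ with $\alpha(t_*)\ge\alpha_0$.*

i) *If an orbit starting in $B_r$ satisfies*
$$H(x(t_*),y(t_*),t_*)\le-\frac{2n-1}{8}\,\alpha^4(t_*), \tag{1.3}$$
*then $\operatorname{sgn}x(t)$ is a constant element of $\{-1,1\}^n$ for $t\ge t_*$. If $\alpha\to\infty$, the orbit is captured.*

ii) *The points of $B_r$ whose orbits violate (1.3) have Lebesgue measure at most $\exp(-\alpha(t_*)^\eta)$.*

iii) *If $\alpha\to\infty$, the initial points of captured orbits form an open set of full measure in $\mathbf R^{2n}$.*

Thus, for an unbounded pump, the algorithm stopped by the test (1.3) halts almost surely from any initial distribution with a density. No ergodic or adiabatic hypothesis is needed. The behavior of the exceptional orbits depends sharply on the growth of the pump.

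**Theorem 1.2.** *Let $\alpha^2(t)=(1+\lambda t)^a$ with $\lambda,a>0$.*

i) *If $a>4/5$, then for every orbit $x(t)/\alpha(t)$ converges to a point of $\{-1,0,1\}^n$.*

ii) *If $a\le4/5$ and $S\ne0$, then for some orbit and some $i$, both $\sqrt2$ and $-\sqrt2$ are limit points of $x_i(t)/\alpha(t)$.*

The linear pump of [5] falls under i). In case ii) much more is true. For $n\ge2$, call $S$ *non-degenerate* if, for all $\sigma\in\{-1,1\}^n$,
$$\sum_{i<n}s_{in}\sigma_i\ne0,\qquad \sum_{\mathcal T}\prod_{ij\in\mathcal T}s_{ij}\sigma_i\sigma_j\ne0, \tag{1.4}$$
where $\mathcal T$ runs over the trees with vertex set $\{1,\dots,n-1\}$. Almost every $S$ is non-degenerate. So is every $\pm1$ coupling on a complete graph of even order (Section 4.3).

**Theorem 1.3.** *Let $\alpha^2(t)=(1+\lambda t)^a$ with $\lambda>0$ and $0<a\le4/5$, and let $S$ be non-degenerate. For every sequence $\sigma^1,\sigma^2,\dots$ in $\{-1,1\}^n$ with $\sigma^m_n=1$, there are an orbit and times $t_m\uparrow\infty$ such that*
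$$x(t_m)/\alpha(t_m)-\sigma^m\to0 .$$

The condition $\sigma_n^m=1$ only fixes the symmetry $E(\sigma)=E(-\sigma)$. These orbits are analogues of the oscillatory motions of the three-body problem [11].

The exponent $4/5$ comes from a balance of energy. In the variable $x/\alpha$, a spin that leaves the top of its barrier and returns loses energy of order $\dot\alpha/\alpha^2$. A spin lying in a well oscillates with amplitude of order $\alpha^{-3/2}$. Through a coupling of order $\alpha^{-2}$, it can supply energy of order $\alpha^{-7/2}$. The supply can match the loss when $\dot\alpha\alpha^{3/2}$ stays bounded, that is, when $a\le4/5$.

The proofs use several known ideas. Lemma 2.1 is a quantitative form of [2, Propositions 2.3 and 2.4]. The comparison of two orbits in Lemma 3.1 was used for gradient descent in [7]. Section 4 uses Melnikov integrals for a saddle coupled to an oscillator, as in [6], and orbits with jumps, as in Lin's method [8].

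The rest of the paper has three parts. Section 2 rescales the system and gives the basic estimates. Section 3 proves Theorem 1.1 and Theorem 1.2 i). Section 4 constructs the transit orbits and gives examples. Some computations are left to the Appendix.

## 2 Mathematical analysis of the rescaled system

Put $u=x/\alpha$ and $d\tau=\alpha\,dt$. A prime denotes $d/d\tau$, and
$$v=u',\qquad \epsilon=\alpha^{-2},\qquad g=\dot\alpha/\alpha^2=(\log\alpha)'.$$
By Lemma A.1, system (1.1) becomes
$$u''+3gu'+\nabla W(u)=Mu, \tag{2.1}$$
where $W(u)=\frac14\sum_i(u_i^2-1)^2$ and $M=\epsilon(S-\beta I)-\ddot\alpha\alpha^{-3}I$. Moreover,
$$g\le K/\alpha,\qquad |g'|\le3Kg/\alpha,\qquad |M|\le C\epsilon,\qquad |M'|\le Cg\epsilon. \tag{2.2}$$
Here and in Section 3.1, the positive constants $C,c$ depend only on $n,S,\beta,K,r$.

Define the energies
$$e_i=\tfrac12v_i^2+\tfrac14(u_i^2-1)^2,\qquad \mathcal E=\sum_ie_i-\tfrac12u^TMu .$$
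They satisfy
$$e_i'=-3gv_i^2+v_i(Mu)_i,\qquad \mathcal E'=-3g|v|^2-\tfrac12u^TM'u. \tag{2.3}$$
Since $|u|^2+|v|^2\le C(\mathcal E+C)$, solutions do not blow up in either time direction. Since $\int g\epsilon\,d\tau\le\frac12$, Gronwall's inequality gives $|u|+|v|\le C$ for orbits starting in $B_r$. For a large constant $C_0$, the function $F=\mathcal E+C_0\epsilon$ therefore satisfies
$$\sum_ie_i\le F\le\sum_ie_i+C\epsilon,\qquad F'\le-g(3|v|^2+\epsilon). \tag{2.4}$$
From $y=\alpha^2(v+gu)$ we also get
$$\alpha^{-4}H+n/4=F+O(1/\alpha). \tag{2.5}$$

The critical set of $W$ is $\mathcal C=\{-1,0,1\}^n$. For $\zeta\in\mathcal C$, the number of zeros of $\zeta$ is $4W(\zeta)$. Put $d_\zeta=|(u-\zeta,v)|$ and $d=\min_\zeta d_\zeta$. Then
$$|F-W(\zeta)|\le C(d_\zeta^2+\epsilon). \tag{2.6}$$
A *window* is a closed interval of length $\ell=\sqrt2\pi$, the period of small oscillations in a well. By (2.2), $g$ and $\epsilon$ vary by bounded factors on a window.

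**Lemma 2.1.** *For every window $J$, and whenever $\tau_2-\tau_1\ge\ell$,*
$$\max_Jd^2\le C\Big(\int_J|v|^2+\epsilon^2\Big), \tag{2.7}$$
$$\int_{\tau_1}^{\tau_2}g\,(d^2+\epsilon)\le C\big(F(\tau_1)-F(\tau_2)\big). \tag{2.8}$$
*If $\alpha\to\infty$, there is $\zeta\in\mathcal C$ with $\liminf d_\zeta=0$ and $F\to W(\zeta)$.*

*Proof.* Let $\delta=(\int_J|v|^2)^{1/2}+\max_J\epsilon$. The oscillations of $u$ and of $\nabla W(u)$ on $J$ are $O(\delta)$. Multiply (2.1) by a fixed bump function of integral one, translated into $J$, and integrate the first term by parts. This gives $\nabla W(u)=O(\delta)$ on $J$. Then (2.1) gives $\int_J|v'|=O(\delta)$, so $v=O(\delta)$ on $J$. Since $\operatorname{dist}(\xi,\{-1,0,1\})\le2|\xi^3-\xi|$ for real $\xi$, we obtain (2.7).

By (2.4) and (2.7), inequality (2.8) holds on a window. A longer interval is covered by windows contained in it, with multiplicity at most two away from their endpoints. Finally, if $\alpha\to\infty$ then $\int g=\infty$, so (2.8) gives $\liminf d=0$. Now use (2.6) and the monotonicity of $F$. ∎

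Near the top of the barrier we use the coordinates $p_i=u_i+v_i$ and $q_i=u_i-v_i$. The linearized unperturbed equations are $p_i'=p_i$, $q_i'=-q_i$.

**Lemma 2.2.** *Let $f>0$ satisfy $|f'|\le f/2$ on $[\tau_1,\tau_2]$. Let $p,q$ be continuous and piecewise $C^1$, with*
$$\max(|p'-p|,|q'+q|)\le\tfrac14\max(|p|,|q|)+f .$$
*Then $\max(|p|,|q|)\le4\phi$, where*
$$\phi(\tau)=|q(\tau_1)|e^{-(\tau-\tau_1)/2}+|p(\tau_2)|e^{-(\tau_2-\tau)/2}+f(\tau).$$

*Proof.* Let $X$ be the maximum of $\max(|p|,|q|)/\phi$. Over a time $s$, both $\phi$ and $f$ change by a factor at most $e^{s/2}$. Integrate the equation for $q$ forward from $\tau_1$ and the equation for $p$ backward from $\tau_2$. Since $\int_0^\infty e^{-s}e^{s/2}ds=2$, we get $|p|,|q|\le(2+X/2)\phi$. Hence $X\le4$. ∎

## 3 Capture in the SB algorithm

Given a small $\rho>0$, we say that an orbit *lingers at $\zeta$* on an interval if $d_\zeta\le\rho$ throughout it.

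### 3.1 Capture of almost every orbit

We show that an orbit violating (1.3) must linger for a long time at an unstable critical point, and that few orbits can do so.

**Lemma 3.1.** *Let $\rho$ be small, let $\alpha(\tau_1)$ be large, and let $\zeta\in\mathcal C$ have a zero coordinate. The initial points whose orbits linger at $\zeta$ on $[\tau_1,\tau_1+L]$ have measure at most $C\alpha(\tau_1)^{3n}e^{-L/2}$.*

*Proof.* Let $P$ collect the $p_i$ with $\zeta_i=0$. Let $Y$ collect the corresponding $q_i$ and the pairs $(\sqrt2(u_j-\zeta_j),v_j)$ with $\zeta_j\neq0$. Equation (2.1) takes the form
$$(P,Y)'=(P,\mathcal LY)+\mathcal R(P,Y,\tau),\qquad \langle\mathcal LY,Y\rangle\le0,$$
with $\mathcal L$ linear. On $\{d_\zeta\le\rho\}$ the remainder $\mathcal R$ has Lipschitz constant at most $C(\rho+1/\alpha)\le\frac14$.

For the difference of two lingering orbits, put $Q=|\Delta P|^2-|\Delta Y|^2$. Then
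$$Q'\ge2|\Delta P|^2-\tfrac12\big(|\Delta P|^2+|\Delta Y|^2\big)\ge Q .$$
If $\Delta Y(\tau_1)=0$, it follows that $|\Delta P(\tau_1)|\le Ce^{-L/2}$. By Fubini's theorem, the lingering states $(u,v)(\tau_1)$ have measure at most $Ce^{-L/2}$. The flow of (1.1) preserves volume, and the map $(x,y)\mapsto(u,v)$ has determinant $\alpha^{-3n}$. ∎

Let $N=\lfloor\log\alpha(t_*)\rfloor$. For $0\le j<N$, let $I_j$ be the $\tau$-interval on which $e^j\le\alpha\le e^{j+1}$. Then $\int_{I_j}g=1$ and $|I_j|\ge e^j/K$.

**Lemma 3.2.** *There is $\kappa\in(0,\frac12)$ such that, for large $N$, every orbit starting in $B_r$ has an index $j\in[N/2,N)$ with $\int_{I_j}g\,d^2\le Ce^{-\kappa N}$.*

*Proof.* Let $\delta_j$ be the decrease of $F$ on $I_j$, and put $\theta=e^{-\kappa N}$. By (2.8) it suffices to find $j\in[N/2,N)$ with $\delta_j\le\theta$. Suppose there is none.

By (2.6) and (2.8), $\operatorname{dist}(F,\frac14\mathbf Z)\le C\delta_j$ at some point of $I_j$. After enlarging $C$, this holds on all of $I_j$. Therefore
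$$\int_{F(I_j)}\frac{df}{\theta+\operatorname{dist}(f,\frac14\mathbf Z)}\ge\frac{\delta_j}{\theta+C\delta_j}\ge c .$$
The intervals $F(I_j)$ do not overlap and lie in $[0,C]$. Summing over $j$ gives
$$cN/3\le C\log(1+1/\theta)\le C(1+\kappa N).$$
This is false for small $\kappa$ and large $N$. ∎

*Proof of Theorem 1.1.* i) If $\alpha_0$ is large, (1.3) and (2.5) give $F\le\frac15$ at $t_*$, and hence afterwards. Then $W(u)<\frac14$, so no $u_i$ can vanish. If $\alpha\to\infty$, Lemma 2.1 forces $F\to0$, and the orbit is captured.

ii) Let $L=e^{\kappa N/2}$. Divide each $I_j$, $j\in[N/2,N)$, into blocks with lengths between $L$ and $2L$. This division does not depend on the orbit. By (2.2), $g$ varies by a bounded factor on each block. Give a block $J$ the weight $w(J)=\int_Jg$, so that the weights in each $I_j$ sum to one.

Consider an orbit violating (1.3), and take $j$ from Lemma 3.2. The function $d$ is uniformly Lipschitz. Hence a block on which $d$ exceeds $\rho$ somewhere satisfies $\int_Jg\,d^2\ge c\,w(J)/L$. The total weight of such blocks in $I_j$ is at most $CLe^{-\kappa N}\le\frac12$.

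On each remaining block the orbit lingers at some $\zeta$. By (2.5) and monotonicity, $F\ge\frac19$ up to time $t_*$. For small $\rho$, (2.6) then shows that $\zeta$ has a zero coordinate.

Let $\Omega_J$ be the set of initial points whose orbits linger on $J$ at a point of $\mathcal C$ with a zero coordinate. We have shown that $\sum_Jw(J)\mathbf 1_{\Omega_J}\ge\frac12$ at every violating point. By Lemma 3.1, the violating points have measure at most
$$2\sum_Jw(J)\,|\Omega_J|\le CNe^{3nN}\exp\big(-\tfrac12e^{\kappa N/2}\big).$$
This is at most $\exp(-\alpha(t_*)^{\kappa/3})$ when $\alpha_0$ is large.

iii) Letting $t_*\to\infty$ in i) and ii) gives full measure in every ball. Along a captured orbit $F\to0$ by Lemma 2.1. Hence (1.3) holds strictly at all large times. At a fixed time this is an open condition on the initial point, so i) gives openness. ∎

### 3.2 Convergence of every orbit for $a>4/5$

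Let $\alpha^2=(1+\lambda t)^a$. After shifting the origin of $\tau$,
$$\alpha=\mathrm{const}\cdot\tau^\mu,\qquad g=\mu/\tau,\qquad \mu=\frac a{a+2}\in(0,1). \tag{3.1}$$
For $\zeta\in\mathcal C$, put $D_\zeta=\mathcal E-W(\zeta)+\frac12\zeta^TM\zeta$. Then
$$D_\zeta=\sum_ie_i-W(\zeta)+O(\epsilon d_\zeta),\qquad D_\zeta'=-3g|v|^2+O(g\epsilon d_\zeta). \tag{3.2}$$

In this subsection $a>4/5$, that is, $\mu>2/7$. Fix an orbit. Choose $\kappa>0$ so small that $\nu=3\mu(1-\kappa)/(1+\kappa)$ satisfies
$$2\mu<\nu<3\mu,\qquad 4\mu+\nu>2. \tag{3.3}$$
Let $J_m=[m\ell,(m+1)\ell]$ and $k_m=\int_{J_m}|v|^2$. Call $J_m$ *quiet* if $d\le\rho$ on it, and *active* otherwise. By (2.7), late active windows have $k_m\ge c(\rho)>0$. Once $\rho$ has been chosen, constants may depend on it.

**Lemma 3.3.** *For every sufficiently small $\rho$, if $m$ is large and the orbit lingers at $\zeta$ on $J_m$, then*
$$\ell D_\zeta((m+1)\ell)\le(1+\kappa)k_m+C\epsilon^2 .$$

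*Proof.* Let $\bar d=\max_{J_m}d$. If $\zeta_i=0$, then $e_i-\frac14\le v_i^2$. If $\zeta_j=\pm1$, then $\xi=u_j-\zeta_j$ satisfies
$$\xi''+2\xi=O\big((\rho+g)\bar d+\epsilon\big),\qquad e_j=\tfrac12\xi'^2+\xi^2+O(\rho\bar d^2).$$
Thus $\xi$ is within $O((\rho+g)\bar d+\epsilon)$ in $C^1(J_m)$ of a solution of $\xi_0''+2\xi_0=0$. Such a solution has $\int_{J_m}\xi_0^2=\frac12\int_{J_m}\xi_0'^2$. By (3.2),
$$\ell D_\zeta((m+1)\ell)\le k_m+C\big((\rho+g)\bar d^2+\epsilon\bar d+\epsilon^2\big),$$
with $C$ independent of $\rho$. Now use $\epsilon\bar d\le\rho\bar d^2+\epsilon^2/\rho$ and (2.7). ∎

**Lemma 3.4.** *Let $W(\zeta)=\lim F$. With $\nu_*=2\mu$, for large $T$ we have $D_\zeta(T)\le CT^{-\nu_*}$, and at most $CT^{1-\nu_*}$ active windows meet $[T/2,2T]$. If the orbit lingers at this same $\zeta$ on all late quiet windows, both bounds hold with $\nu_*=\nu$.*

*Proof.* Put $D_m=D_\zeta(m\ell)$, so that $D_m\to0$. Let $b=2\mu$ in the first case and $b=4\mu$ in the second. We claim that, for large $m$,
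$$\ell D_{m+1}\le(1+\kappa)k_m+Cm^{-b}, \tag{3.4}$$
$$D_m-D_{m+1}\ge\frac{3\mu}{(m+1)\ell}\big((1-\kappa)k_m-Cm^{-b}\big). \tag{3.5}$$

On an active window, (3.4) holds because $k_m\ge c$. On a late quiet window, the orbit lingers at some $\zeta'$ with $W(\zeta')=W(\zeta)$, by (2.6). Then $D_\zeta=D_{\zeta'}+O(\epsilon)$, and $\zeta'=\zeta$ in the second case. So (3.4) follows from Lemma 3.3.

Inequality (3.5) follows from (3.2). In the first case use $d_\zeta\le C$. In the second case $\max_{J_m}d_\zeta\le C\max_{J_m}d$, so (2.7) and Young's inequality apply.

Combining (3.4) and (3.5) gives
$$\Big(1+\frac\nu{m+1}\Big)D_{m+1}\le D_m+Cm^{-1-b}.$$
Multiply by $\prod_{j\le m}(1+\nu/j)\asymp m^\nu$ and sum. Since $b\ne\nu$, we get $D_m\le Cm^{-\min(b,\nu)}=Cm^{-\nu_*}$. By (3.2) the same bound holds between grid points. Summing (3.5) now gives $\sum_{j\ge m}k_j/j\le Cm^{-\nu_*}$, which bounds the number of active windows. ∎

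*Proof of Theorem 1.2 i).* It suffices to show that, for every small $\rho$, only finitely many windows are active. Then $d\to0$, and $u$ converges by continuity. Suppose instead that infinitely many windows are active.

Let $T$ be a large time in an active window, and put $\Lambda=5\log T$. Take the closed $\Lambda$-neighborhood of the union of the active windows. Let $I=[\tau_-,\tau_+]$ be its component containing $T$, and let $N_I\ge1$ be the number of active windows in $I$. By Lemma 3.4, $I\subset[T/2,2T]$ and
$$|I|\le3N_I\Lambda\le CT^{1-\nu_*}\log T. \tag{3.6}$$
Moreover, $d\le\rho$ within distance $\Lambda$ of $\tau_\pm$.

*Step 1: the critical point is eventually fixed.* Use (3.6) with $\nu_*=2\mu$. By (2.3), each $e_i$ varies on $I$ by at most
$$C(\epsilon+g)|I|\le C(T^{1-4\mu}+T^{-2\mu})\log T=o(1).$$
Suppose the orbit is within $\rho$ of $(\zeta,0)$ and of $(\zeta',0)$ at two times in $I$. If $\zeta_j=\pm1$, then $e_j<\frac18$ on $I$. Hence $|u_j|>\frac12$ on $I$, and $\zeta_j'=\zeta_j$. By symmetry, $\zeta=\zeta'$.

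Thus the orbit lingers at one and the same $\zeta$ on all late quiet windows, and $W(\zeta)=\lim F$. From now on we may take $\nu_*=\nu$.

*Step 2: the spins in the wells have small amplitude.* Let $Z=\{i:\zeta_i=0\}$ and let $Z^c$ be its complement. Lemma 2.2 on $[\tau_\pm-\Lambda,\tau_\pm+\Lambda]$ gives
$$|u_i|+|v_i|=O(\epsilon)\quad\text{at }\tau_\pm,\qquad i\in Z. \tag{3.7}$$
By (3.2) and Lemma 3.4, it follows that $e_j(\tau_-)\le CT^{-\nu}$ for $j\in Z^c$. By (2.3), $e_j'\le C\epsilon\sqrt{e_j}$. Therefore, on $I$,
$$|u_j-\zeta_j|+|v_j|\le A_T:=C\big(T^{-\nu/2}+T^{1-2\mu-\nu}\log T\big).$$
Condition (3.3) gives $A_T\to0$ and $\epsilon A_T\log T=o(1/T)$.

*Step 3: the energy balance.* Put
$$h=\sum_{i\in Z}\big(e_i-\tfrac14\big)-\tfrac12u_Z^TM_{ZZ}u_Z-u_Z^TM_{ZZ^c}\zeta_{Z^c}.$$
By (3.7), $h(\tau_\pm)=O(\epsilon^2)$. By (2.3),
$$h'=-3g|v_Z|^2+v_Z^TM_{ZZ^c}(u_{Z^c}-\zeta_{Z^c})+O(g\epsilon).$$
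Since $A_T\to0$, every active window in $I$ has $\int|v_Z|^2\ge c$. Integrating over $I$ yields
$$\frac{cN_I}T\le C\epsilon^2+C(\epsilon A_T+g\epsilon)N_I\log T=o\Big(\frac{N_I}T\Big),$$
where we used $4\mu>1$. This is a contradiction. ∎

## 4 Transit in the SB algorithm

Now let $a\le4/5$, so that $\mu\le2/7$ in (3.1). As $\tau\to\infty$,
$$g=o(\epsilon),\qquad g\alpha^{7/2}=O(1),\qquad g\alpha^3=O(\tau^{-1/7}). \tag{4.1}$$

Fix a nonempty set $Z\subset\{1,\dots,n-1\}$. The spins in $Z$ will make rare simultaneous excursions along $\pm\gamma$, where $\gamma(\tau)=\sqrt2\operatorname{sech}\tau$ solves $\gamma''=\gamma-\gamma^3$. Spin $n$ will stay in a well and supply the energy. Any other spin will stay near the top of its barrier.

Let $V=\{\delta\in\mathbf R^Z:\sum_i\delta_i=0\}$. For $\omega\in\{-1,1\}^Z$, put
$$b(\omega)=\sum_{i\in Z}s_{in}\omega_i,\qquad (L_\omega\delta)_i=\sum_{j\in Z}s_{ij}\omega_i\omega_j(\delta_i-\delta_j).$$
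Call $\omega$ *admissible* if $b(\omega)\ne0$ and $L_\omega:V\to V$ is invertible.

**Proposition 4.1.** *For every sequence $\omega^1,\omega^2,\dots$ of admissible vectors, there are a solution of (2.1) and times $T_m\uparrow\infty$ such that $u_n\to1$ and, for each fixed $\tau$,*
$$u_i(T_m+\tau)-\omega_i^m\gamma(\tau)\to0,\qquad i\in Z.$$

### 4.1 Broken orbits

Choose $R>1$ such that $\rho:=\gamma(R)-\gamma'(R)\le\frac1{10}$. In the coordinates $(p,q)$ of one spin, let
$$\mathcal B=\{|p|\le\rho,\ |q|\le2\rho\}.$$
The solution $\gamma$ lies in $\mathcal B$ for $|\tau|\ge R$. It has $p=\rho$ at time $-R$, and $0<p<q=\rho$ at time $R$. The scalar equation $u''=u-u^3+f$ reads
$$p'=p-u^3+f,\qquad q'=-q+u^3-f. \tag{4.2}$$
If $|f|\le\rho/10$, solutions leave $\mathcal B$ only through $|p|=\rho$, and they do so transversally.

Put $c_*=2\pi\operatorname{sech}(\pi/\sqrt2)$ and $A(\tau)=A_0\alpha^{-3/2}$. By (4.1) we can fix $A_0$ so large that
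$$4|Z|\,g\le\tfrac14c_*|b(\omega)|\,\epsilon A \tag{4.3}$$
for all admissible $\omega$ and all large $\tau$. Finally, take $\tau_0$ large and put $\tau_m=10^m\tau_0$. Below, $o(\cdot)$ refers to $\tau_0\to\infty$, uniformly in $\tau\ge\tau_0$, in $m$ and in the parameters.

The parameters are the numbers $P_{0,i}\in[-\rho,\rho]$ for $i<n$ and, for each $m\ge1$,
$$P_{m,i}\in[-\rho,\rho]\ \ (i\in Z),\qquad T_m\in[\tau_m,3\tau_m],\qquad \delta_m\in V,\ \ |\delta_m|\le1/\alpha(\tau_m).$$
Write $T_{m,i}=T_m+\delta_{m,i}$. Let $[\,\cdot\,]_c$ denote coordinatewise truncation to $[-c,c]$. The *broken orbit* solves
$$u_i''=u_i-u_i^3+f_i,\qquad f=M[u]_2-3g[v]_2,$$
with the following initial data and resets.

- At $\tau_0$, set $(p_i,q_i)=(P_{0,i},0)$ for $i<n$, and $(u_n,v_n)=(1+A(\tau_0),0)$.
- At time $T_{m,i}+R$, for $i\in Z$, replace $(p_i,q_i)$ by $(P_{m,i},[q_i]_{2\rho})$.

We always have $|f|\le C\epsilon$, so the broken orbit exists for all $\tau\ge\tau_0$. We attach three kinds of quantities to it.

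*Exit times.* Continue spin $i$ from its $m$th reset by (4.2), using the function $f_i(\tau)$ of the broken orbit and ignoring later resets. The initial time counts as reset $0$. If $|p|$ first equals $\rho$ at time $\tau^*$, with $p=\pm\rho$, put $\Theta_{m,i}=\pm e^{-\tau^*}$. If this never happens, put $\Theta_{m,i}=0$.

*Energy jumps.* Let $\Delta_{m,i}$ be the value of $e_i$ just before its $m$th reset minus its value just after.

*Phase.* Put $\xi=u_n-1$, $z=\xi-\mathrm i v_n/\sqrt2$ and $\mathcal N=-3\xi^2-\xi^3+f_n$. Then
$$z'=\mathrm i\sqrt2\,z-\mathrm i\mathcal N/\sqrt2. \tag{4.4}$$
Define $\theta$ by $\theta(\tau_0)=0$ and
$$\theta'=\sqrt2-\Big[\frac{\mathcal N\xi}{\sqrt2\max(|z|^2,A^2/4)}\Big]_{1/4}.$$
We always have $1\le\theta'\le2$. As long as $A/2\le|z|\le2A$, both cutoffs are inactive and $\theta$ is an argument of $z$. Fix $\theta_m\in2\pi\mathbf Z\cap[2.2\tau_m,2.7\tau_m]$ and put $\varphi_m=\theta(T_m)-\theta_m$.

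To the parameters $P_{m,i}$, $T_m$ and $\delta_m$ we associate, respectively,
$$\Phi_{m,i}=\Theta_{m,i}-\omega_i^{m+1}e^{-(T_{m+1,i}-R)},$$
$$G_m=\Big[\frac{\sum_i\Delta_{m,i}}{c_*b(\omega^m)\,\epsilon(T_m)A(T_m)}\Big]_1+2\big(\varphi_m-[\varphi_m]_1\big),\qquad X_m=L_{\omega^m}^{-1}\Pi\Delta_m .$$
Here $\Pi$ is the orthogonal projection onto $V$. For $i<n$ outside $Z$, we put $\Phi_{0,i}=\Theta_{0,i}$.

**Lemma 4.2.** *There is a choice of parameters for which all $\Phi_{m,i}$ and $G_m$ vanish and, for each $m$, either $X_m=0$, or $|\delta_m|=1/\alpha(\tau_m)$ and $\langle X_m,\delta_m\rangle<0$.*

*Proof.* The parameter set is compact and convex in the product topology. On a bounded time interval the broken orbit depends on finitely many parameters, and resets of different spins commute. Hence $\theta(T_m)$, the states of each spin just before and after its own resets, and the function $f\in L^1_{\rm loc}$ depend continuously on the parameters. So does $\Theta_{m,i}$, because exits are transversal and late exits give small values.

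Map each parameter to the nearest point of its range to the parameter minus its associated function. By the Schauder–Tychonoff theorem, this continuous self-map of a compact convex subset of a locally convex space has a fixed point. At the fixed point, each function either vanishes or is an inward normal at a boundary point of the range. This is the assertion about $X_m$.

At $P_{m,i}=\pm\rho$ the exit is immediate, so $\Phi_{m,i}$ has sign $\pm$. At $T_m=\tau_m$ we have $\varphi_m\le-0.2\tau_m$, so $G_m<0$. At $T_m=3\tau_m$ we have $\varphi_m\ge0.2\tau_m$, so $G_m>0$. All these directions point outward. Hence $\Phi_{m,i}=G_m=0$. ∎

### 4.2 Removing the jumps

Fix parameters as in Lemma 4.2. Let $\Lambda_m=5\log\tau_m$ and
$$I_m=[T_m-\Lambda_m,T_m+\Lambda_m],\qquad \psi(\tau)=\sum_{m\ge1}e^{-|\tau-T_m|/2}.$$
Outside the interiors of the intervals $I_m$ we have $\psi\le C\epsilon$.

**Lemma 4.3.** *For $i<n$ we have $|u_i|+|v_i|\le C(\epsilon+\psi)$, and $\psi$ may be omitted if $i\notin Z$. For $i\in Z$,*
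$$(u_i,v_i)(\tau)=\omega_i^m\,(\gamma,\gamma')(\tau-T_{m,i})+O(\epsilon)\qquad\text{on }I_m. \tag{4.5}$$

*Proof.* Since all $\Phi_{m,i}$ vanish, a spin $i\in Z$ stays in $\mathcal B$ from reset $m-1$ until time $T_{m,i}-R$, when $p_i=\omega_i^m\rho$. The other spins $i<n$ stay in $\mathcal B$ forever. On $\mathcal B$ the function $u^3$ has Lipschitz constant at most $\frac14$ in the maximum norm. Lemma 2.2 therefore gives the first bound during each stay in $\mathcal B$.

Now apply Lemma 2.2 to the difference between spin $i\in Z$ and $\omega_i^m\gamma(\tau-T_{m,i})$. Their $p$-coordinates agree at $T_{m,i}-R$, which gives (4.5) up to that time. Gronwall's inequality extends (4.5) up to the reset at $T_{m,i}+R$. There $q_i=\omega_i^m\rho+O(\epsilon)$, so the reset does not change $q_i$. A further application of Lemma 2.2, on the next stay in $\mathcal B$, gives (4.5) on the rest of $I_m$. This also proves the first bound during the excursions. ∎

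**Lemma 4.4.** *Suppose the resets $1,\dots,m-1$ produce no jumps. Then $|z|=(1+o(1))A$ on $[\tau_0,T_m+\Lambda_m]$, and on $I_m$*
$$u_n(\tau)=1+A(T_m)\cos\big(\varphi_m+\sqrt2(\tau-T_m)\big)+o(A). \tag{4.6}$$

*Proof.* Let $\bar\tau\le T_m+\Lambda_m$ be maximal such that $A/2\le|z|\le2A$ on $[\tau_0,\bar\tau]$. Put $\tau^\flat=\min(\bar\tau,T_m-\Lambda_m)$. By Lemma 4.3 the truncations in $f$ are inactive, so the broken orbit solves (2.1) on $[\tau_0,\tau^\flat]$.

Let $\zeta=(0,\dots,0,1)$ and
$$\mathcal Y=\alpha^3\big(D_\zeta+\tfrac32g\,(u-\zeta)\cdot v\big).$$
On $[\tau_0,\tau^\flat]$, Lemmas A.2 and 4.3 give
$$|\mathcal Y'|\le Cg\alpha^3(A^3+\epsilon A+\psi).$$
By (4.1), the integral of the right side over $[\tau_0,\infty)$ is at most
$$C\Big(A_0^3\alpha(\tau_0)^{-3/2}+A_0\alpha(\tau_0)^{-1/2}+\sum_{j\ge1}\tau_j^{-1/7}\Big)=o(1).$$

At times in $[\tau_0,\tau^\flat]$ outside the interiors of the $I_j$, the spins $i<n$ are $O(\epsilon)$. There $D_\zeta=|z|^2+O(A^3+\epsilon A)$, and hence
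$$\alpha^3|z|^2=\mathcal Y+o(1)=\mathcal Y(\tau_0)+o(1)=A_0^2+o(1).$$
On $I_j\cap[\tau_0,\bar\tau]$, with $j\le m$, equation (4.4) shows that $e^{-\mathrm i\sqrt2\tau}z$ varies by $O((A^2+\epsilon)\Lambda_j)=o(A)$.

Thus $|z|=(1+o(1))A$ on $[\tau_0,\bar\tau]$, which forces $\bar\tau=T_m+\Lambda_m$. The last estimate also gives (4.6), since $\theta(T_m)$ is an argument of $z(T_m)$. ∎

*Proof of Proposition 4.1.* We show by induction on $m$ that the $m$th resets produce no jumps. Assume this for the earlier resets. Write $\omega=\omega^m$, and evaluate $\epsilon,g,A$ at $T_m$.

For $i\in Z$, Lemma 4.3 gives $e_i=\frac14+O(\epsilon^2)$ at both ends of $I_m$. Since $e_i'=v_if_i$ away from the reset,
$$\Delta_{m,i}=\int_{I_m}v_if_i\,d\tau+O(\epsilon^2).$$
Insert Lemma 4.3 and (4.6), and apply Lemma A.3. The errors from (4.5) and from the Taylor expansion in $\delta_m$ are $O(\epsilon^2\Lambda_m+\epsilon A|\delta_m|)$. Freezing the coefficients, dropping $\ddot\alpha\alpha^{-3}=O(\tau^{-2})$ and extending the integrals to $\mathbf R$ costs $O(\epsilon\Lambda_m/\tau_m)$. All these errors are $o(\epsilon A)$. We obtain
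$$\Delta_{m,i}=\tfrac43\epsilon\,(L_\omega\delta_m)_i+c_*\epsilon A\,s_{in}\omega_i\sin\varphi_m-4g+o(\epsilon A). \tag{4.7}$$

First, (4.7) gives $X_m=\frac43\epsilon\delta_m+O(\epsilon A)$. Since $A=o(1/\alpha)$, the second alternative in Lemma 4.2 is impossible. Hence $\Pi\Delta_m=0$.

Next, sum (4.7) over $i\in Z$. The first term sums to zero, so (4.3) gives
$$\Big|\frac{\sum_i\Delta_{m,i}}{c_*b(\omega)\epsilon A}-\sin\varphi_m\Big|\le\frac12 .$$
If $1\le|\varphi_m|\le2$, then $|\sin\varphi_m|>\frac12$, and $G_m$ has the sign of $\varphi_m$. If $|\varphi_m|>2$, the second term of $G_m$ dominates the first. As $G_m=0$, we conclude that $|\varphi_m|<1$, and then that $\sum_i\Delta_{m,i}=0$. Therefore $\Delta_m=0$.

The reset of spin $i$ thus preserves both $q_i$ and
$$e_i=\tfrac14-\tfrac12p_iq_i+\tfrac1{64}(p_i+q_i)^4 .$$
Here $|q_i|=\rho+O(\epsilon)$, and $|p_i|\le\rho$ both before and after the reset. In this range $e_i$ is strictly monotone in $p_i$. So $p_i$ is preserved too, and the induction is complete.

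The broken orbit is therefore a solution of (2.1), and it extends backward to $t=0$. The stated limits follow from (4.5), Lemma 4.4 and $\delta_m\to0$. ∎

*Proof of Theorem 1.2 ii).* Relabel the spins so that $s_{1n}\ne0$, and take $Z=\{1\}$. Then $V=\{0\}$, and both $\omega=1$ and $\omega=-1$ are admissible. Apply Proposition 4.1 with $\omega^m=(-1)^m$, and note that $\gamma(0)=\sqrt2$. ∎

*Proof of Theorem 1.3.* Take $Z=\{1,\dots,n-1\}$, and let $\omega^m$ be the restriction of $\sigma^m$ to $Z$. By Kirchhoff's matrix-tree theorem, every cofactor of $L_{\omega^m}$ equals the second sum in (1.4). Hence $L_{\omega^m}$ has rank $|Z|-1$, and $\omega^m$ is admissible. Apply Proposition 4.1 at a value of $\tau$ with $\gamma(\tau)=1$. ∎

### 4.3 Examples in $\mathbf R^2$, $\mathbf R^3$ and $\mathbf R^n$

In $\mathbf R^2$, condition (1.4) says that $s_{12}\ne0$. For $a\le4/5$, an orbit can therefore pass forever between a minimizer and a maximizer of $E$, in any prescribed order.

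In $\mathbf R^3$, the condition says that $s_{12}\ne0$ and $|s_{13}|\ne|s_{23}|$. It holds for the example $(s_{12},s_{13},s_{23})=(1,-2,3)$ studied in [9].

For a connected graph with $n\ge2$ vertices, give the label $n$ to a vertex whose removal leaves the graph connected. The expressions in (1.4) are then nonzero polynomials in the edge weights. So almost every weighting of the graph is non-degenerate.

Finally, let $n$ be even and let $s_{ij}=\pm1$ for all $i\ne j$. The two sums in (1.4) have $n-1$ and $(n-1)^{n-3}$ terms, each equal to $\pm1$. Both sums are odd, hence nonzero. This includes the 2000-spin benchmark of [5].

**Remark 4.5.** The results concern convergence for a fixed instance. The constants in Theorem 1.1 depend on $n$, so it gives no polynomial bound on the running time. It also does not assert that the captured configuration minimizes $E$. The initial points of the non-convergent orbits constructed above form a null set by Theorem 1.1, and we do not claim that they lie near the origin.

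## Appendix A. Some computations

**Lemma A.1.** *Equation (2.1) and the bounds (2.2) hold.*

*Proof.* From $x=\alpha u$ and $d/dt=\alpha\,d/d\tau$ we get
$$\ddot x=\ddot\alpha u+3\alpha\dot\alpha u'+\alpha^3u''.$$
By (1.1) this equals $-\alpha^3\nabla W(u)+\alpha(S-\beta I)u$, which is (2.1). Furthermore,
$$\frac{g'}g=\frac1\alpha\Big(\frac{\ddot\alpha}{\dot\alpha}-\frac{2\dot\alpha}\alpha\Big),\qquad \epsilon'=-2g\epsilon,\qquad \Big(\frac{\ddot\alpha}{\alpha^3}\Big)'=\frac{\dddot\alpha}{\alpha^4}-\frac{3\dot\alpha\ddot\alpha}{\alpha^5}.$$
Since $g\epsilon=\dot\alpha/\alpha^4$, the bounds follow from (1.2). ∎

**Lemma A.2.** *In the setting of Section 4, along a solution of (2.1) in a fixed bounded set,*
$$|\mathcal Y'|\le Cg\alpha^3(d_\zeta^3+\epsilon d_\zeta).$$

*Proof.* Taylor's formula gives $(u-\zeta)\cdot\nabla W(u)=2(W(u)-W(\zeta))+O(d_\zeta^3)$. By (2.1), (3.2) and $g=O(\epsilon)$,
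$$\big((u-\zeta)\cdot v\big)'=2|v|^2-2D_\zeta+O(d_\zeta^3+\epsilon d_\zeta).$$
Since $(\alpha^3)'=3g\alpha^3$ and $g'=O(g^2)$,
$$\alpha^{-3}\mathcal Y'=3gD_\zeta-3g|v|^2+\tfrac32g\big(2|v|^2-2D_\zeta\big)+O\big(g(d_\zeta^3+\epsilon d_\zeta)\big).$$
The explicit terms cancel. ∎

**Lemma A.3.** *With integrals over $\mathbf R$, we have $\int\gamma'=0$, $\int\gamma'^2=\frac43$, and*
$$\int\gamma'(\tau-\delta_i)\gamma(\tau-\delta_j)\,d\tau=\tfrac43(\delta_i-\delta_j)+O(|\delta|^2),$$
$$\int\gamma'(\tau-\delta_i)\cos(\varphi+\sqrt2\tau)\,d\tau=c_*\sin(\varphi+\sqrt2\delta_i).$$

*Proof.* The first two identities are elementary. The third follows from Taylor's formula and $\int\gamma'\gamma=0$. For the last, integrate by parts and use $\int\operatorname{sech}\tau\cos(k\tau)\,d\tau=\pi\operatorname{sech}(\pi k/2)$. ∎
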